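# Overspending the Cardinality Constraint in Maximum Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Max-SAT-CC, we are given a weighted CNF formula and a budget $k$, and we look for a best assignment with at most $k$ true variables. The optimal approximation ratio is $1-e^{-1}$. We ask what happens if the algorithm may set $\beta k$ variables to true while the optimum is still limited to $k$.

We show that every $\alpha$-approximation algorithm for Max-SAT, with rational $\alpha\in[\frac12,1)$, yields the *same* ratio $\alpha$ for $\beta=(\frac{\alpha}{1-\alpha})^2$. The algorithm is used as a black box, and the clauses may be arbitrarily long.

Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we determine the best ratio of randomized polynomial-time algorithms in three ranges. It is $1-e^{-\beta}$ for $1\le\beta\le\ln4$, it is $1-\frac12e^{-\beta/2}$ for $\ln 4\le\beta\le1.42$, and it equals the threshold of unconstrained Max-SAT for $\beta\ge49$.

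*Key words:* approximation algorithms, bicriteria approximation, satisfiability, cardinality constraints

## 1 Introduction

Consider a CNF formula over the Boolean variables $b_1,\dots,b_n$ in which every clause $C$ has a rational weight $w_C\ge0$. For an assignment $x\in\{0,1\}^n$, let $f(x)$ be the weight of the satisfied clauses, and let $\#(x)=\sum_i x_i$. Max-SAT asks for the maximum of $f$. Max-SAT-CC has an additional input $k\ge1$ and asks for
$$\mathrm{opt}_k=\max\{f(x):\#(x)\le k\}.$$
If no clause has more than $\ell$ literals, we speak of Max-$\ell$SAT and Max-$\ell$SAT-CC.

Bläser, Heynen, and Manthey [4] showed how to add a cardinality constraint to algorithms that round a linear program independently. They overspend the budget slightly and then repair the assignment. This keeps the ratio up to an $\varepsilon$, but it applies only to one kind of algorithm. Can a cardinality constraint be added to *every* algorithm for Max-SAT if we are willing to overspend by a constant factor? And what does a given amount of overspending buy?

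For $\beta\ge1$, an *$(\alpha,\beta)$-approximation algorithm* runs in polynomial time and returns an $x$ with $\#(x)\le\lceil\beta k\rceil$ and $f(x)\ge\alpha\cdot\mathrm{opt}_k$. A randomized algorithm must always obey the first condition and must obey the second with probability at least $2/3$. Let $\rho(\beta)$ be the supremum of all $\alpha$ for which Max-SAT-CC has a randomized $(\alpha,\beta)$-approximation algorithm. Let $\rho^*$ be the corresponding threshold for Max-SAT. Taking $k=n$ shows that $\rho(\beta)\le\rho^*$.

### 1.1 Known and Related Results

Max-SAT can be approximated with ratio $0.7968$ [3], Max-3SAT with ratio $\frac78-\varepsilon$ [14,22], and Max-2SAT with ratio $0.9401$ [15]. By Håstad's theorem [12], $\rho^*\le\frac78$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

Sviridenko [21] achieved the ratio $1-e^{-1}$ for Max-SAT-CC, and Feige [7] proved that it is NP-hard to do better. Bläser et al. [4] obtained $1-(1-\frac1\ell)^\ell-\varepsilon$ for Max-$\ell$SAT-CC. Raghavendra and Tan [19] handle cardinality constraints for bounded arity by semidefinite hierarchies. Under the Unique Games Conjecture, the constraint lowers the threshold even for $\ell=2$, to about $0.929$ [2].

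For formulas without negations, the greedy algorithm is a $(1-e^{-\beta},\beta)$-approximation. We know of no earlier study of overspending for general formulas. The closest work concerns non-monotone submodular functions. There, Crawford [6] and Feldman and Kuhnle [8] use an unconstrained algorithm as a subroutine and reach its ratio up to $\varepsilon$, with an overspending factor that grows as $\varepsilon\to0$. The objective of Max-SAT is not submodular, as the clause $\overline b_1\vee b_2$ shows.

Our method also reduces the number of variables. Manurangsi [16] does this without overspending: he keeps $(dk/\varepsilon)^{O(d)}$ variables and loses a factor of $1-\varepsilon$, provided that the incidence graph contains no $K_{d,d}$.

### 1.2 New Results

Let $\alpha\in[\frac12,1)$ be rational, and let $c=\alpha/(1-\alpha)$. In Section 2, we turn any $\alpha$-approximation algorithm for Max-SAT into an $(\alpha,c^2)$-approximation algorithm for Max-SAT-CC. This works within every class of formulas that is closed under fixing variables. If negative unit clauses may also be added, the expected number of true variables can be lowered to $ck$.

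Sections 3 and 4 give matching algorithms and hardness results for small $\beta$. Together, they show the following unless $\mathsf{NP}\subseteq\mathsf{BPP}$:
$$\rho(\beta)=\begin{cases}1-e^{-\beta}&\text{for }1\le\beta\le\ln4\approx1.386,\\[2pt] 1-\frac12e^{-\beta/2}&\text{for }\ln4\le\beta\le1.42,\\[2pt] \rho^*&\text{for }\beta\ge49.\end{cases}$$
The upper bound $1-\frac12e^{-\beta/2}$ holds for all $\beta$. Thus negations cost nothing up to $\beta=\ln4$, and they make the problem strictly harder than maximum coverage for every larger $\beta$. We do not determine $\rho(\beta)$ for $1.42<\beta<49$.

Our reduction selects its candidate variables before it calls the given algorithm. We prove that the exponent $2$ in $c^2$ is optimal for all reductions of this kind unless $\mathsf P=\mathsf{NP}$ (Theorem 7).

## 2 Adding a Cardinality Constraint to an Arbitrary Algorithm

A partial assignment fixes some variables and leaves the others *free*. Its *residual formula* is obtained by deleting the satisfied clauses, the false literals, and the resulting empty clauses. A class of formulas is *hereditary* if it contains all residual formulas of its members. Examples are all formulas, formulas with at most $\ell$ literals per clause, and planar formulas.

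Fix a rational $\alpha\in[\frac12,1)$, and let $c=\alpha/(1-\alpha)\ge1$. Let $W$ be the total weight of the clauses and $P=\{y\in[0,1]^n:\#(y)\le k\}$. We write $y(J)=\sum_{i\in J}y_i$, and $C(x)\in\{0,1\}$ is the truth value of the clause $C$.

The given algorithm need not be related to any relaxation, so we do not know which $y\in P$ to round. The first lemma rounds an arbitrary $y$ and bounds the loss by a linear function. The second lemma finds a $y$ for which this loss is negligible. The parameter $\lambda$ is needed only for Theorem 3(b).

**Lemma 1** *Given rational $y\in P$ and $\lambda\ge0$, we can compute in polynomial time a partial assignment and a vector $g\in[0,W+\lambda]^n$ with the following properties.*

- *At most $\lceil c^2k\rceil$ variables are true or free.*
- *Let $F'$ be the residual formula, together with a clause $\overline b_i$ of weight $\lambda$ for every free variable $b_i$. If $x$ extends the partial assignment by an $\alpha$-approximate solution of $F'$, then, for all $x^*\in\{0,1\}^n$,*
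$$f(x)-\lambda\bigl(\#(x)-ck\bigr)\ \ge\ \alpha f(x^*)-\alpha\langle g,x^*-y\rangle.\tag{1}$$

**PROOF.** The free variables are those with index in $B=\{i:c^2y_i>1\}$. Call a clause $C$ *safe* if it contains a literal $\overline b_i$ with $i\notin B$, and let $i(C)$ be one such index. In an unsafe clause, all variables outside $B$ occur positively. Let $J_C$ be the set of their indices.

For a vector $q=(q_i)_{i\notin B}$ with entries in $[0,1]$, let $u_C(q)=\prod_{i\in J_C}(1-q_i)$ and
$$\Phi(q)=\sum_{C\text{ safe}}w_C\bigl(1-\alpha-q_{i(C)}\bigr)+(1-\alpha)\sum_{C\text{ unsafe}}w_C\Bigl(1-\bigl(1+c\,y(J_C)\bigr)u_C(q)\Bigr)+\lambda\sum_{i\notin B}(cy_i-q_i).$$
Put $p_i=cy_i/(1+cy_i)$ for $i\notin B$. Since $cy_i\le1/c$, we have $p_i\le1/(c+1)=1-\alpha$. Furthermore, $p_i\le cy_i$ and
$$1/u_C(p)=\prod_{i\in J_C}(1+cy_i)\ge1+c\,y(J_C).$$
Hence every term of $\Phi(p)$ is non-negative.

We now apply pipage rounding [1]. The function $\Phi$ is convex on every line that raises one coordinate and lowers another by the same amount. So as long as two coordinates are fractional, we can make one of them integral without changing their sum or decreasing $\Phi$. A last fractional coordinate can be rounded without decreasing $\Phi$, because $\Phi$ is affine in it.

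This yields a 0/1-vector $q$ with $\Phi(q)\ge0$ and $\#(q)\le\lceil\#(p)\rceil$, which is our partial assignment. The first property follows from $|B|+\#(p)\le c^2\#(y)$. We define
$$g_i=\sum_{C\text{ unsafe}:\ i\in J_C}w_C\,u_C(q)\quad\text{for }i\notin B,\qquad g_i=\lambda\quad\text{for }i\in B.$$

Let $w(q)$ be the weight of the clauses satisfied by $q$, and let $f_q$ be the objective function of the residual formula. We estimate the coefficient of $w_C$ in $w(q)+\alpha f_q(x^*)$.

For a safe clause, it is at least $1-q_{i(C)}\ge\alpha C(x^*)+(1-\alpha-q_{i(C)})$.

For an unsafe clause, let $u=u_C(q)\in\{0,1\}$. The coefficient is $1$ if $u=0$, and it is at least $\alpha(C(x^*)-x^*(J_C))$ if $u=1$. As $(1-\alpha)c=\alpha$, in both cases it is at least
$$\alpha C(x^*)+(1-\alpha)\Bigl(1-\bigl(1+c\,y(J_C)\bigr)u\Bigr)-\alpha u\bigl(x^*(J_C)-y(J_C)\bigr).$$
Summing over all clauses and using $\Phi(q)\ge0$, we get
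$$w(q)+\alpha f_q(x^*)-\lambda\#(q)\ \ge\ \alpha f(x^*)-\sum_{i\notin B}\bigl(\lambda cy_i+\alpha g_i(x_i^*-y_i)\bigr).\tag{2}$$

Since $x$ is $\alpha$-approximate for $F'$, we have
$$f_q(x)+\lambda\sum_{i\in B}(1-x_i)\ \ge\ \alpha f_q(x^*)+\alpha\lambda\sum_{i\in B}(1-x_i^*).$$
For $i\in B$, we also have $1-\alpha+\alpha y_i\le((1-\alpha)c^2+\alpha)y_i=cy_i$. Therefore,
$$f_q(x)-\lambda x(B)\ \ge\ \alpha f_q(x^*)-\sum_{i\in B}\bigl(\lambda cy_i+\alpha g_i(x_i^*-y_i)\bigr).\tag{3}$$
Adding (2) and (3) gives (1), because $f(x)=w(q)+f_q(x)$ and $\#(y)\le k$. □

The next lemma is a known property of cutting plane methods (cf. [18]). Turning a failed rounding into a cut is an idea of Carr et al. [5].

**Lemma 2** *Let $y\mapsto g(y)\in\mathbb Q^n$ be computable in polynomial time for rational $y\in P$, with $\|g(y)\|_1\le M$. Let $0<\eta\le M$. In time polynomial in the input size and $\log(M/\eta)$, we can compute a list $Y\subseteq P$ such that for every $x^*\in P$, some $y\in Y$ satisfies $\langle g(y),x^*-y\rangle\le\eta$.*

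**PROOF.** We run the central-cut ellipsoid method [11, Section 3.2], starting with a ball that contains $P$. If the current center $y$ is not in $P$, we cut with a violated inequality of $P$. Otherwise, we add $y$ to $Y$ and keep the half-space $\{z:\langle g(y),z-y\rangle\ge0\}$. If $g(y)=0$, we are done. We stop when the volume falls below $(\eta/M)^n/n!$, which happens within the time claimed.

Suppose that some $x^*\in P$ has $\langle g(y),x^*-y\rangle>\eta$ for all $y\in Y$. Then no point of the set $x^*+\frac\eta M(P-x^*)\subseteq P$ is ever cut off. Since $P$ contains the standard simplex, this set has volume at least $(\eta/M)^n/n!$, a contradiction. □

---

**Algorithm 1** Adding a Cardinality Constraint to an Algorithm $A$

**Input:** a formula, a budget $k$, parameters $\lambda\ge0$ and $\eta>0$
**Output:** $x\in\{0,1\}^n$ with $\#(x)\le\lceil c^2k\rceil$

1. Compute the list $Y$ of Lemma 2 for the map $y\mapsto g$ of Lemma 1.
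2. For every $y\in Y$, compute the partial assignment and the formula $F'$ of Lemma 1.
3. Complete each partial assignment by running $A$ on its formula $F'$.
4. Return the completed assignment $x$ that maximizes $f(x)-\lambda\#(x)$.

---

**Theorem 3** *Let $\alpha\in[\frac12,1)$ be rational and $c=\alpha/(1-\alpha)$. Let $A$ be an $\alpha$-approximation algorithm for Max-SAT on a hereditary class of formulas.*

*(a) Max-SAT-CC on this class has an $(\alpha,c^2)$-approximation algorithm, which is deterministic if $A$ is.*

*(b) Assume that the class is also closed under adding weighted negative unit clauses. Then we can compute in polynomial time a distribution on two assignments, each with at most $\lceil c^2k\rceil$ ones, such that $\mathbb E[\#(x)]\le ck$ and $\mathbb E[f(x)]\ge\alpha\cdot\mathrm{opt}_k$.*

*If $A$ is randomized, both computations succeed with high probability.*

**PROOF.** If $A$ is randomized, we repeat each call often enough that all calls succeed with high probability. We choose the unit of weight so that the input weights are integers. Let $D$ be the denominator of $\alpha$, and let $\eta=1/(3D^2n)$. We apply Lemmas 1 and 2 with an optimal $x^*$. The output $x^\lambda$ of Algorithm 1 then satisfies
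$$f(x^\lambda)-\lambda\bigl(\#(x^\lambda)-ck\bigr)\ \ge\ \alpha\cdot\mathrm{opt}_k-\eta.\tag{4}$$

For (a), take $\lambda=0$, so that no clauses are added. The number $f(x^0)-\alpha\cdot\mathrm{opt}_k$ is a multiple of $1/D$ and at least $-\eta$. Hence it is non-negative.

For (b), we use a Lagrangian search as in [13]. If $\#(x^0)\le ck$, we are done. For $\lambda=D(W+2)$, inequality (4) forces $\#(x^\lambda)\le ck$, since a positive value of $\#(x^\lambda)-ck$ is at least $1/D$. Bisection thus yields $\lambda<\lambda'\le\lambda+\eta/(ck)$ with $\#(x^\lambda)>ck\ge\#(x^{\lambda'})$.

We mix these two assignments so that $\mathbb E[\#(x)]=ck$. Averaging (4) gives $\mathbb E[f(x)]-\alpha\cdot\mathrm{opt}_k\ge-2\eta$. The left-hand side is a fraction with denominator at most $D^2n$, so it is non-negative. □

If $\alpha\le\frac78$, then $c\le7$. With the results quoted in Section 1.1, we obtain the following.

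**Corollary 4** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, we have $\rho(\beta)=\rho^*$ for all $\beta\ge49$. Unconditionally, there are randomized approximation algorithms with guarantee $(0.796,16)$ for Max-SAT-CC, $(\frac78-\varepsilon,49)$ for Max-3SAT-CC and every $\varepsilon>0$, and $(0.94,246)$ for Max-2SAT-CC.*

## 3 An Approximation Algorithm for Small Overspending

Now let $1\le\beta\le1.42$ and $\varphi=\max\{e^{-\beta},\frac12e^{-\beta/2}\}$. The two terms are equal at $\beta=\ln4$. We aim for the ratio $1-\varphi$. Up to $\ln4$, a simple variant of the rounding function $1-4^{-y}$ of Goemans and Williamson [9] suffices. Beyond $\ln4$, the ratio exceeds $\frac34$, and we also use their hyperplane rounding [10].

We may ignore clauses that contain a variable and its negation. Take unit vectors $v_0,\dots,v_n$. For a literal $a$, let $v_a=v_i$ if $a=b_i$ and $v_a=-v_i$ if $a=\overline b_i$. Define
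$$y_a=\tfrac12(1+v_0\cdot v_a),\qquad z_{aa'}=\tfrac14(3+v_0\cdot v_a+v_0\cdot v_{a'}-v_a\cdot v_{a'}),$$
and abbreviate $y_i=y_{b_i}$. If all vectors are $\pm v_0$, these numbers are the truth values of $a$ and of $a\vee a'$. So the following semidefinite program is a relaxation of Max-SAT-CC:
$$\begin{aligned}
\text{maximize}\quad&\textstyle\sum_Cw_Cz_C\\
\text{subject to}\quad&\textstyle\sum_{i=1}^ny_i\le k,\\
&0\le z_C\le1,\quad\textstyle z_C\le\sum_{a\in C}y_a&&\text{for all }C,\\
&\textstyle z_C\le z_{aa'}+\sum_{a''\in C\setminus\{a,a'\}}y_{a''}&&\text{for all }C\text{ and distinct }a,a'\in C,\\
&y_a\le z_{aa'}\le\min\{1,y_a+y_{a'}\}&&\text{for all literals }a,a'.
\end{aligned}$$
We solve it, absorbing the numerical error into $\varepsilon$. Then we draw a Gaussian vector $r$ and put $\xi_a=\operatorname{sgn}(r\cdot v_a)$. Products of an odd number of these signs have mean zero. By [10], two signs differ with probability at least $0.878\cdot\frac12(1-v_a\cdot v_{a'})$, that is,
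$$\mathbb E[\xi_a\xi_{a'}]\le1-1.756\,(2z_{aa'}-y_a-y_{a'}).\tag{5}$$

We call a variable $b_i$ and its literals *central* if $\beta>\ln4$ and $0.36\le y_i\le0.64$. Given $r$, we set the variables to true independently, with probabilities
$$p_i=\begin{cases}\frac12+\frac\beta2\bigl(y_i-\frac12\bigr)+0.09\,\xi_{b_i}&\text{if }b_i\text{ is central},\\[2pt]1-e^{-\beta y_i}&\text{otherwise}.\end{cases}$$
We always have $p_i\le\beta y_i$. For central variables, this follows from $\frac\beta2(y_i+\frac12)\ge0.43\ln4>0.59$.

A non-central literal $a$ is false with probability at most $e^{-\beta y_a}$. For positive literals, this is the definition. For negative literals, it amounts to $e^{-\beta y_i}+e^{-\beta(1-y_i)}\ge1$. If $\beta\le\ln4$, this sum is at least $2e^{-\beta/2}\ge1$. Otherwise, it is at least $e^{-1.42\cdot0.36}+e^{-1.42\cdot0.64}>1.002$.

Given $r$, a central literal $a$ is false with probability $q_a-0.09\,\xi_a$, where $q_a=\frac12+\frac\beta2(\frac12-y_a)\le0.6$.

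We claim that every clause $C$ is satisfied with probability at least $(1-\varphi)z_C$. Let $t$ be the sum of $y_a$ over its non-central literals, and let $U$ be the probability that all its central literals are false. Then $C$ is false with probability at most $Ue^{-\beta t}$. If $C$ has no central literal, the claim follows from $1-e^{-\beta t}\ge1-e^{-\beta z_C}\ge(1-e^{-\beta})z_C$.

Otherwise, $\beta>\ln4$, and $\varphi=\frac12e^{-\beta/2}$ lies in $[0.2458,0.25]$. We exhibit a $z\in[0.36,1]$ with
$$z_C\le z+t\qquad\text{and}\qquad U\le\varphi e^{\beta(1-z)}.\tag{6}$$

*One central literal $a$.* Take $z=y_a$. Then $U=\frac12(1+\beta(\frac12-z))\le\frac12e^{\beta(1/2-z)}=\varphi e^{\beta(1-z)}$.

*Two central literals $a,a'$.* Take $z=z_{aa'}$, and let $\sigma=y_a+y_{a'}\in[z,1.28]$. By the AM–GM inequality and (5),
$$U=q_aq_{a'}+0.0081\,\mathbb E[\xi_a\xi_{a'}]\le\Bigl(\tfrac12+\tfrac\beta4(1-\sigma)\Bigr)^2+0.0081\bigl(1-1.756(2z-\sigma)\bigr).$$
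The right-hand side decreases in $\sigma$ for $\sigma\le1.28$, so we may replace $\sigma$ by $z$. With $s=\beta(1-z)\ge0$ and $\beta\ge\ln4$, we get
$$U\le0.2439+0.2603\,s+0.0625\,s^2\le0.2458\bigl(1+s+\tfrac12s^2\bigr)\le\varphi e^s.$$
The second inequality holds because $0.0019-0.0145s+0.0604s^2$ has negative discriminant.

*At least three central literals.* Take $z=1$. Considering only three of them, we get $U\le0.6^3+3\cdot0.6\cdot0.0081<0.231<\varphi$.

Let $z'=\min\{1,z+t\}\ge z_C$. By (6), the clause is false with probability at most $\varphi e^{\beta(1-z')}$. This convex function of $z'$ is at most $1-(1-\varphi)z'$ on $[0.36,1]$: equality holds at $1$, and at $0.36$ the two sides are below $0.63$ and above $0.64$, respectively. The claim follows, and thus $\mathbb E[f(x)]\ge(1-\varphi)\,\mathrm{opt}_k$.

It remains to enforce the budget. By Lemma 1 of Bläser et al. [4], applied to Max-SAT, any $x$ can be trimmed in polynomial time to $j\le\#(x)$ ones while keeping a fraction $j/\#(x)$ of its value. In particular, $f(x)/\#(x)\le\mathrm{opt}_k/k$ whenever $\#(x)\ge k$. So trimming to $\lceil\beta k\rceil$ ones costs at most $\mathrm{opt}_k/k$ per removed variable.

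Given $r$, both the mean and the variance of $\#(x)$ are at most $\beta k$. The expected loss is therefore at most $\sqrt{\beta/k}\cdot\mathrm{opt}_k$. This is negligible if $k$ exceeds a constant depending on $\varepsilon$, and smaller $k$ are handled by exhaustive search. Finally, the value of the output never exceeds $2\,\mathrm{opt}_k$. By Markov's inequality, the best of $O(1/\varepsilon)$ runs has value at least the expectation minus $\varepsilon\cdot\mathrm{opt}_k$ with probability at least $2/3$. This proves the following theorem.

**Theorem 5** *For $1\le\beta\le1.42$ and $\varepsilon>0$, Max-SAT-CC has a randomized $(\alpha,\beta)$-approximation algorithm with $\alpha=\min\{1-e^{-\beta},\,1-\frac12e^{-\beta/2}\}-\varepsilon$.*

## 4 Inapproximability

A *projection game* consists of a bipartite graph with sides $V$ and $U$, a probability distribution on its edges, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for every edge $e=(v,u)$. A labeling satisfies $e$ if $\pi_e$ maps the label of $v$ to the label of $u$. The *value* of the game is the largest probability with which a labeling satisfies a random edge. We use two known results.

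- For every $\delta>0$, there are alphabets of constant size for which it is NP-hard to distinguish value $1$ from value at most $\delta$ (the PCP theorem and Raz [20]).
- For every $\delta>0$, there are arbitrarily large constants $q$ such that, with alphabets of size at most $q$, it is NP-hard to distinguish value at least $\frac34$ from value at most $q^{-1+\delta}$ (Minzer and Zheng [17]).

Splitting a vertex of $V$ into copies that share its probability does not change the value. After a negligible rounding of the probabilities, we may thus assume that the endpoint $v$ of a random edge is uniform in $V$. We may also enlarge $V$ by any polynomial factor.

For lists $L_v\subseteq\Sigma$, let $\nu_u(a)$ be the probability that $a\in\pi_e(L_v)$ for a random edge $e=(v,u)$ at $u$. The *agreement* of the lists is $\mathbb E_u[\max_a\nu_u(a)]$. We need the following observation.

> (∗) From lists of size at most $T$ with agreement $\mu$, we can compute a labeling of value at least $\mu/T$.

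Indeed, label each $u$ by a maximizer of $\nu_u$. Random labels from the lists $L_v$ achieve $\mu/T$ in expectation, and the best label for each $v$ does no worse.

For constants $d\ge0$ and $m\ge1$, we build a formula $F_{d,m}$. It has a *label variable* $b_{v,\sigma}$ for all $v\in V$ and $\sigma\in\Sigma$. For all $u\in U$ and $h:\Gamma\to\{0,1\}^d$, it has a block $s_{u,h}$ of $d$ *switch variables*.

To draw a clause, choose $u$ according to its marginal and $m$ independent edges $e_j=(v_j,u)$ at $u$. Then choose $h$, a map $\omega:\Gamma\to\{1,\dots,m\}$, and $\tau\in\{0,1\}^d$ uniformly and independently. The clause is
$$(s_{u,h}\ne\tau)\ \vee\ \bigvee\bigl\{\,b_{v_j,\sigma}\ :\ \omega(\pi_{e_j}(\sigma))=j\ \text{ and }\ h(\pi_{e_j}(\sigma))=\tau\,\bigr\},$$
where $s_{u,h}\ne\tau$ is a disjunction of $d$ literals. Its weight is its probability. Let $k$ be $|V|$ plus the number of switch variables. By enlarging $V$, we ensure $k+1\le(1+\delta)|V|$.

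For $d=0$, this is essentially Feige's reduction [7]. The new ingredient is the switch variables, which form a long code. They select the clauses that the label variables still have to satisfy, and only a good labeling can coordinate the two kinds of variables.

Given a labeling with labels $\sigma_v$ and $a_u$, set exactly the label variables $b_{v,\sigma_v}$ to true, and let $s_{u,h}=h(a_u)$. This *canonical assignment* has at most $k$ ones. It violates a clause only if $\tau=h(a_u)$ and the labeling violates the edge $e_{\omega(a_u)}$.

**Theorem 6** *For all $\beta\ge1$ and $\varepsilon>0$, it is NP-hard to achieve an $(\alpha,\beta)$-approximation for Max-SAT-CC with $\alpha=\min\{1-e^{-\beta},\,1-\frac12e^{-\beta/2}\}+\varepsilon$.*

**PROOF.** We use $F_{d,m}$ with $d\in\{0,1\}$. If the game has value $1$, then $\mathrm{opt}_k=1$. Assume that its value is at most $\delta$. Below, $o(1)$ refers to $\delta\to0$ with $m$ and $\beta$ fixed.

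Consider an assignment with at most $\lceil\beta k\rceil$ ones, and let $L_v=\{\sigma:b_{v,\sigma}=1\}$. Then $\mathbb E|L_v|\le\beta+o(1)$. Replace all lists with more than $T=\delta^{-1/4}$ labels by the empty list. Define $\nu_u$ and $A_j=\pi_{e_j}(L_{v_j})$ by the new lists. By (∗),
$$\mathbb E|A_1\cap A_2|=\mathbb E\|\nu_u\|_2^2\le T\cdot\mathbb E\bigl[\max_a\nu_u(a)\bigr]\le T^2\delta=o(1).$$
Hence, with probability $1-o(1)$, none of the lists of $v_1,\dots,v_m$ was replaced, and $A_1,\dots,A_m$ are pairwise disjoint. In this event, the probability over $\tau$ and $\omega$ that the clause is false equals $2^{-d}(1-\frac1m)^Z$, where
$$Z=\sum_{j=1}^m\bigl|\{a\in A_j:h(a)=s_{u,h}\}\bigr|.$$

For $d=0$, we have $\mathbb E[Z]\le m(\beta+o(1))$. For $d=1$, the value of $s_{u,h}$ depends only on $u$ and $h$, so
$$\mathbb E[Z\mid u,h]\le\frac m2\Bigl(\|\nu_u\|_1+\Bigl|\sum_a(-1)^{h(a)}\nu_u(a)\Bigr|\Bigr).$$
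The mean of the absolute value over $h$ is at most $\|\nu_u\|_2$. Thus $\mathbb E[Z]\le m(2^{-d}\beta+o(1))$ in both cases.

By Jensen's inequality, the false clauses have weight at least $2^{-d}(1-\frac1m)^{m\beta/2^d}-o(1)$. Choosing first $m$ large and then $\delta$ small makes this larger than $2^{-d}e^{-\beta/2^d}-\varepsilon$. The choices $d=0$ and $d=1$ give the two bounds. □

Theorems 5 and 6 determine $\rho(\beta)$ for $\beta\le1.42$.

Finally, we return to Algorithm 1 with $\lambda=0$ and $\alpha=1-\varepsilon$, for a rational $\varepsilon\in(0,\frac12]$. Its first two steps do not call $A$. They produce polynomially many sets of at most $\lceil c^2k\rceil\le k/\varepsilon^2$ variables, namely the true and free variables of each partial assignment. Completing these partial assignments optimally shows that one of the sets is *$\varepsilon$-good*: it contains all true variables of some $x$ with $f(x)\ge(1-\varepsilon)\,\mathrm{opt}_k$. The exponent cannot be lowered.

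**Theorem 7** *Let $0<\gamma<2$. Unless $\mathsf P=\mathsf{NP}$, there are arbitrarily small $\varepsilon>0$ for which no polynomial-time algorithm maps every instance of Max-SAT-CC to a list of sets of at most $k/\varepsilon^{2-\gamma}$ variables, one of which is $\varepsilon$-good.*

**PROOF.** We use the games of Minzer and Zheng with $\delta=\gamma/4$ and large $q$. Let $d=\lceil\frac12\log_2q\rceil$, $\theta=2^{-d}$, and $\varepsilon=\theta/12$. To $F_{d,1}$ we add all unit clauses $\overline b_{v,\sigma}$, each with weight $2\theta^2/|V|$. Their total weight is $W_0\le2\theta^2q\le2$, so $\mathrm{opt}_k\le3$. An assignment with lists $L_v$ has value $1-\theta+W_0+\theta\Delta$, where
$$\Delta=\Pr_{e,h}\bigl[s_{u,h}\in h(\pi_e(L_v))\bigr]-2\theta\,\mathbb E|L_v|.$$

We first show that $\Delta$ is at most $d$ times the agreement of the lists. Fix a $u$ with $\mu_u=\max_a\nu_u(a)>0$, and let $X_\tau=\sum_{a:h(a)=\tau}\nu_u(a)$. Given $u$ and $h$, the probability above is at most $\max_\tau X_\tau$. Since $e^t-1\le2t$ on $[0,1]$, we have
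$$\mathbb E_h\bigl[e^{X_\tau/\mu_u}\bigr]=\prod_a\Bigl(1+\theta\bigl(e^{\nu_u(a)/\mu_u}-1\bigr)\Bigr)\le e^{2\theta\|\nu_u\|_1/\mu_u}.$$
Summing over the $2^d$ values of $\tau$ and applying Jensen's inequality gives $\mathbb E_h[\max_\tau X_\tau]\le d\mu_u+2\theta\|\nu_u\|_1$. Vertices with $\mu_u=0$ contribute nothing to the probability. As $\mathbb E\|\nu_u\|_1\le\mathbb E|L_v|$, we obtain $\Delta\le d\cdot\mathbb E[\mu_u]$.

Now let the game have value at least $\frac34$. The canonical assignment has $\Delta\ge\frac34-2\theta\ge\frac12$. Hence every assignment of value at least $(1-\varepsilon)\,\mathrm{opt}_k$ has $\Delta\ge\frac14$. Enlarging the lists does not decrease their agreement. So the label variables in an $\varepsilon$-good set form lists with agreement at least $1/(4d)$.

If this set has at most $k/\varepsilon^{2-\gamma}$ elements, the average list size is at most $2/\varepsilon^{2-\gamma}$. By Markov's inequality, emptying the lists larger than $T=16d/\varepsilon^{2-\gamma}$ lowers the agreement by at most $1/(8d)$. Then (∗) yields a labeling of value at least
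$$\frac1{8dT}=\Omega\Bigl(\frac{q^{-1+\gamma/2}}{\log^2q}\Bigr),$$
which exceeds $q^{-1+\gamma/4}$ for large $q$. By trying every set in the list, we could therefore distinguish the two kinds of games in polynomial time. □

## References

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Combinatorial Optimization*, 8(3):307–328, 2004.

[2] P. Austrin and A. Stanković. Global cardinality constraints make approximating some Max-2-CSPs harder. In *Proc. APPROX*, 2019.

[3] A. Avidor, I. Berkovitch, and U. Zwick. Improved approximation algorithms for MAX NAE-SAT and MAX SAT. In *Proc. WAOA*, 2005.

[4] M. Bläser, T. Heynen, and B. Manthey. Adding cardinality constraints to integer programs with applications to maximum satisfiability. *Information Processing Letters*, 105(5):194–198, 2008.

[5] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, 2000.

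[6] V. G. Crawford. Scalable bicriteria algorithms for non-monotone submodular cover. In *Proc. AISTATS*, 2023.

[7] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

[8] M. Feldman and A. Kuhnle. Bicriteria submodular maximization. arXiv preprint, 2025.

[9] M. X. Goemans and D. P. Williamson. New $\frac34$-approximation algorithms for the maximum satisfiability problem. *SIAM J. Discrete Mathematics*, 7(4):656–666, 1994.

[10] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42(6):1115–1145, 1995.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48(4):798–859, 2001.

[13] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48(2):274–296, 2001.

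[14] H. Karloff and U. Zwick. A 7/8-approximation algorithm for MAX 3SAT? In *Proc. FOCS*, 1997.

[15] M. Lewin, D. Livnat, and U. Zwick. Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems. In *Proc. IPCO*, 2002.

[16] P. Manurangsi. Improved FPT approximation scheme and approximate kernel for biclique-free Max $k$-Weight SAT: Greedy strikes back. arXiv:2403.06335, 2024.

[17] D. Minzer and K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. In *Proc. STOC*, 2024.

[18] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1):52–78, 2010.

[19] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*, 2012.

[20] R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 27(3):763–803, 1998.

[21] M. I. Sviridenko. Best possible approximation algorithm for MAX SAT with cardinality constraint. *Algorithmica*, 30(3):398–405, 2001.

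[22] U. Zwick. Computer assisted proof of optimal approximability results. In *Proc. SODA*, 2002.
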